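# Sherali-Adams relaxations of read-twice problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Sherali-Adams hierarchy on 0-1 problems in which every variable occurs in at most two constraints. For weighted packing problems of this kind over any fixed finite family of constraints, we show that the integrality gap after $k\ge 1$ rounds is either $1$, or $1+\Theta(1/k)$, or bounded away from $1$. It tends to $1$ exactly when every constraint is a matroid. The upper bound comes from an extension of Edmonds' matching polytope theorem. If every constraint is a valuated $\Delta$-matroid with the simultaneous exchange property, of any arity and not necessarily representable, then one explicit family of parity inequalities gives an exact linear program.

## 1 Introduction

**Background.** The method of Sherali and Adams [23] turns a linear relaxation $P_0$ of a 0-1 program into a chain of relaxations $P_0\supseteq P_1\supseteq\cdots$. For many problems, either a constant number of rounds is exact or a constant integrality gap survives any fixed number of rounds. Mathieu and Sinclair [18] found a third behavior in maximum matching, where the gap after $k$ rounds is $1+1/k+o(1/k)$. We ask which feature of matching is responsible, and whether other rates of convergence occur.

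One visible feature is that each variable occurs in only two constraints. We call such problems *read-twice*; they are also known as edge CSPs. They include $b$-matching, $T$-joins and matroid intersection. They also include *matchoids*, in which each vertex of a graph imposes its own matroid on the incident edges. For matching, the rate $1/k$ can be traced to Edmonds' description of the integer polytope [4]. To our knowledge no comparable description was available for matchoids, even of bounded degree.

**Results.** An *instance* has a set $E$ of 0-1 variables and a set $V$ of constraints. Constraint $v$ has a scope $\delta(v)\subseteq E$, whose size is its *arity*. Every variable lies in one or two scopes, and $E_2$ denotes the set of those that lie in two.

Let $\Gamma$ be a finite family of independence systems (nonempty set families closed under taking subsets), each on at most $D$ elements. In a *packing instance over $\Gamma$*, each constraint is a copy of a member of $\Gamma$, and we maximize a non-negative linear function. The relaxation $P_0$ requires the restriction of $x$ to each scope to lie in the convex hull of that constraint. Let $\alpha_k(\Gamma)$ be the supremum, over these instances, of the ratio between the optimum over $P_k$ and the integer optimum (with $0/0=1$). Our first theorem determines its behavior for every $\Gamma$.

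**Theorem 1.1** *Let $\Gamma$ be a finite family of independence systems.*

(i) *If every member of $\Gamma$ is a direct sum of matroids with at most two elements, then $\alpha_k(\Gamma)=1$ for all $k\ge1$.*

(ii) *If every member is a matroid and (i) does not apply, then $\alpha_k(\Gamma)=1+\Theta(1/k)$. In particular, $\alpha_k(\Gamma)\le 1+D/k$ for $k\ge D$.*

(iii) *If some member is not a matroid, then $\alpha_k(\Gamma)\ge 1+c_\Gamma$ for all $k$, where $c_\Gamma>0$.*

Thus the rate found for matching is the only nontrivial rate of convergence for these problems.

The main work is the upper bound in (ii), which we prove in greater generality. Let each constraint be a function $f_v:2^{\delta(v)}\to\mathbb R\cup\{-\infty\}$, and let the goal be to maximize $\sum_v f_v(X\cap\delta(v))$ over $X\subseteq E$. The *domain* of $f_v$ is the family of sets on which it is finite, and is assumed nonempty. A function $f$ has the *exchange property* if, for all $X,Y$ in its domain and all $i\in X\triangle Y$, there is $j\in X\triangle Y$ (possibly $j=i$) with
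$$f(X)+f(Y)\le f(X\triangle\{i,j\})+f(Y\triangle\{i,j\}).$$
Examples are linear functions on the independent sets of a matroid or on an even $\Delta$-matroid, valuated matroids, and valuated even $\Delta$-matroids. Some $\Delta$-matroids that are not even lack the property; see [19].

A *profile* $\mu$ consists of a probability distribution $\mu_v$ on the domain of each $f_v$. Its *value* is $\sum_v \mathbb E_{\mu_v}f_v$. For $F\subseteq E_2$ and $T\subseteq V$, put
$$\Lambda(F,T)=\sum_{v\in V}\ \Pr_{X\sim\mu_v}\big[\,|X\cap F|\not\equiv \mathbf 1_T(v) \pmod 2\big].$$
The *parity inequalities* are $\Lambda(F,T)\ge1$ for $|T|$ odd. They are linear in $\mu$. They hold for integer solutions because each variable of $F$ is counted twice.

**Theorem 1.2** *Suppose that every $f_v$ in a read-twice instance has the exchange property. Then the integer optimum equals the maximum value of a profile satisfying all parity inequalities. Moreover, it suffices to impose them for the sets $F$ of one laminar family, with one $T$ for each $F$; this family depends on the functions $f_v$.*

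Here a maximum over the empty set is $-\infty$. For matching, the strongest parity inequality for a given $T$ is the blossom inequality $x(E(T))\le(|T|-1)/2$, so we recover Edmonds' theorem. Theorem 1.2 needs no bound on the arities, although the number of LP variables may be exponential in them.

For $k$ at least the largest arity, a point of $P_k$ yields a *$k$-local solution*. This is a family of distributions, one on the assignments to each set of at most $k$ variables. They are consistent under taking marginals, and each satisfies the constraints whose scopes it contains. A $k$-local solution determines a profile, and hence has a value.

**Theorem 1.3** *Suppose that every $f_v$ in a read-twice instance has the exchange property and arity at most $k$, where $k\ge2$. Given a $k$-local solution of value $\Phi$ and prices $\theta_e\ge0$, there are sets $X_v\subseteq\delta(v)$ such that*
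$$\sum_v f_v(X_v)-\sum_{e\ \mathrm{broken}}\theta_e\ \ge\ \Phi-\frac1k\sum_{e\in E_2}\theta_e .$$
*Here $e\in E_2$ is* broken *if it lies in exactly one of the sets $X_v$.*

Our proof of Theorem 1.2 treats the agreement of the two copies of a variable as a parity check. For each check we consider the best and second-best ways to violate it alone. Either some check can be removed by a Lagrange multiplier, or several checks can be replaced by multipliers and a single merged check. Neither step raises the optimum, so we can use induction on the number of checks.

**Related work.** Mathieu and Sinclair [18] obtain the sharp constant for matching with no bound on the degrees; our constants depend on $\Gamma$. Classical exact linear programs cover matching [4], matroid intersection [5] and $T$-joins [6].

Matchoids [12] are closely related to matroid matching. For linearly represented matroids, that problem was solved by Lovász [16] and, with weights, by Iwata and Kobayashi [10]. For general matroids, Lee, Sviridenko and Vondrák [15] gave an approximation scheme for the unweighted problem, and a weighted scheme appeared recently [1]. Such algorithms do not bound the value of a relaxation. Indeed, [15] shows that with no bound on the arity, the natural matroid matching LP needs linearly many Sherali-Adams rounds to reach a constant gap. Cong and Zhao [3] study the gap of the basic matchoid relaxation, and [2] applies consistent local distributions to triangle-free 2-matchings.

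Feder [7] showed that $\Delta$-matroids are what prevents read-twice constraints from copying variables, and part (iii) of Theorem 1.1 follows his idea. Kazda, Kolmogorov and Rolínek [13] gave a blossom algorithm for unweighted edge CSPs with even $\Delta$-matroids. When occurrences are unrestricted, Thapper and Živný [24] characterized the languages that Sherali-Adams solves exactly.

Our inequalities are those of the parity polytope [11], applied to sums of checks in a manner reminiscent of LP decoding [8]. The merging step is modeled on Edmonds' shrinking, and the extremal choice that guides it is in the spirit of Sebő [22]. That large blossom inequalities can be ignored at small cost is well known; see [20]. Our main external tool is a closure theorem of Kobayashi, Murota and Tanaka [14], as extended by Murota [19].

## 2 Preliminaries

### 2.1 The Sherali-Adams hierarchy

To obtain $P_k$, multiply each defining inequality of $P_0$, including $0\le x_e\le1$, by every product $\prod_{e\in I}x_e\prod_{e\in J}(1-x_e)$ with $I\cap J=\emptyset$ and $|I\cup J|\le k$. Then reduce using $x_e^2=x_e$, treat each monomial as a new variable, and project back. The following standard fact is proved in the Appendix.

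**Lemma 2.1** *Suppose that all arities are at most $D$. If $k\ge D$, every point of $P_k$ is the vector of marginals of a $k$-local solution. For every $k$, the vector of marginals of a $(k+D)$-local solution lies in $P_k$.*

### 2.2 Jump concave functions

For $x,y\in\mathbb Z^H$, a *step from $x$ toward $y$* is a signed unit vector $s$ with $\|x+s-y\|<\|x-y\|$. All norms are $\ell_1$ norms.

**Definition 1** *A function $f:\mathbb Z^H\to\mathbb R\cup\{-\infty\}$ with finite domain is* jump concave *if the following holds. For all $x,y$ in its domain and every step $s$ from $x$ toward $y$, there is a vector $t$, either zero or a step from $x+s$ toward $y$, such that*
$$f(x)+f(y)\le f(x+s+t)+f(y-s-t).$$

These are the negatives of the jump M$^\natural$-convex functions of [19]. On $\{0,1\}^H$ the condition is the exchange property. It is clearly preserved by direct sums, by adding affine functions, by translating or negating coordinates, and by restricting a coordinate to an interval.

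**Theorem 2.2** ([14]; [19, Proposition 4.3 and Theorem 4.6]) *If $f(x,y)$ is jump concave, where $x$ and $y$ are blocks of coordinates, then so are the functions*
$$x\mapsto\max_y f(x,y)\qquad\text{and}\qquad (x,n)\mapsto\max\Big\{f(x,y):\sum_i y_i=n\Big\}.$$

In the next statement, *replacing* a block by a statistic means maximizing over all values of the block that have a given value of the statistic.

**Corollary 2.3** *Jump concavity is preserved when a block of 0-1 coordinates is replaced by its Hamming distance from a fixed pattern, or by its parity.*

**Proof:** For the distance, complement the coordinates where the pattern is $1$, and sum. For the parity, add a new coordinate ranging over $\{0,-2,\ldots,-2|H|\}$ at no cost. Sum it together with the block, and restrict the result to $\{0,1\}$. □

### 2.3 Networks

The induction needs a slightly wider class of instances.

**Definition 2** *A* network *consists of a finite set $H$ of coordinates partitioned into blocks $H_v$ $(v\in V)$, a function $f_v$ on $\{0,1\}^{H_v}$ with the exchange property for each $v$, and a family of pairwise disjoint nonempty subsets of $H$, called* checks.

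Let $f$ be the direct sum of the $f_v$. A *configuration* is a vector $x\in\{0,1\}^H$ with $f(x)$ finite. It *satisfies* check $c$ if $x(c)=\sum_{i\in c}x_i$ is even, and it is a *solution* if it satisfies every check. Profiles are defined as before. When $F$ is a union of checks, we put
$$\Lambda(F,T)=\sum_v\Pr_{\mu_v}[x(F\cap H_v)\not\equiv\mathbf 1_T(v) \pmod 2].$$
A read-twice instance is the network with one coordinate for each occurrence of a variable, and one check of size two for each $e\in E_2$.

**Lemma 2.4** *Let $S$ be a family of checks. Let $x,y$ be configurations that satisfy all checks outside $S$ and differ at a coordinate $i\in\bigcup S$. Then there are configurations $x',y'$ satisfying all checks outside $S$ such that*

1. $f(x')+f(y')\ge f(x)+f(y)$;
2. *on $\bigcup S$, they arise from $x,y$ by flipping $i$ and at most one further coordinate $j$ at which $x$ and $y$ differ.*

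*For any of the checks outside $S$, the condition of being satisfied may be replaced, in both hypothesis and conclusion, by that of being at Hamming distance $1$ from a fixed pattern.*

**Proof:** Replace each check outside $S$ by its parity or distance, and fix this to the required value. Maximize over the coordinates that lie in no check. The resulting function on $\{0,1\}^{\bigcup S}$ is jump concave by Theorem 2.2 and Corollary 2.3. Apply its exchange property, and extend the two resulting patterns optimally. □

We call this *exchanging $x$ and $y$ on $S$ at $i$*, and we call $j$, if there is one, the *partner* of $i$.

## 3 An exact linear program

In this section we prove Theorem 1.2 in the following form.

**Proposition 3.1** *Suppose that every solution of a network has value at most $\tau\in\mathbb R$. Then there are a laminar family $\mathcal L$ of unions of checks, and sets $T_F\subseteq V$ of odd size, such that every profile with $\Lambda(F,T_F)\ge1$ for all $F\in\mathcal L$ has value at most $\tau$.*

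We call such a family of inequalities a *certificate*. By shifting one $f_v$ we may take $\tau=0$. We make two further normalizations, neither of which changes the number of checks.

**(N1)** *Each check has at most one coordinate in each block.*

To arrange this, replace each nonempty set $c\cap H_v$ by its parity, using Corollary 2.3. The best value of a solution is unchanged. Each old profile maps to a new one with the same quantities $\Lambda$ and no smaller value. So a certificate for the new network is one for the old.

**(N2)** *For configurations, $f(x)+f(y)=f(x')+f(y')$ implies $x+y=x'+y'$. In particular, distinct configurations have distinct values.*

To arrange this, add $\sum_i\epsilon_ix_i$ to $f$, where $\epsilon\in(-\eta,0)^H$ avoids finitely many hyperplanes. Solutions still have value at most $0$. A certificate for the perturbed network bounds the original value by $\eta|H|$. There are only finitely many candidate certificates, so one of them works for arbitrarily small $\eta$, and hence for the original network.

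**Definition 3** *A* $c$-configuration *is a configuration that violates check $c$ and no other. Let $A^c$ be the best $c$-configuration, and let $B^c$ be the best one that differs from $A^c$ on $c$. Write $p_c=f(A^c)$ and $q_c=f(B^c)$, with value $-\infty$ if the configuration does not exist. Let $n_c(x)$ be the Hamming distance between $x$ and $A^c$ on $c$.*

Thus $x$ satisfies $c$ if and only if $n_c(x)$ is odd. Let $T_c$ be the set of those $v$ that have a coordinate in $c$ at which $A^c$ equals $1$. By (N1), $|T_c|$ is odd. Since $n_c$ is affine, a multiple of $n_c-1$ can be distributed among the $f_v$, and
$$\text{adding } z(n_c-1)\text{ to } f\text{ changes the value of a profile by } z\,(\Lambda(c,T_c)-1).\tag{1}$$

The first lemma says when a check can be removed.

**Lemma 3.2** *Suppose that $p_c+q_c\le0$, and let $z=\max(p_c,0)$. Then $f(x)+z(n_c(x)-1)\le0$ for every configuration $x$ that satisfies all checks other than $c$. (The second term is omitted if $z=0$.)*

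**Proof:** If $z=0$ this is immediate. Otherwise, let $u(n)$ be the maximum of the left-hand side over such $x$ with $n_c(x)=n$. Then $u$ is jump concave, $u(0)=0$, $u(1)\le0$ and $u(2)\le q_c+p_c\le0$. For $n\ge3$,
$$u(n)=u(0)+u(n)\le\max\{u(1)+u(n-1),\ u(2)+u(n-2)\},$$
so $u(n)\le0$ by induction. □

In the next two lemmas we assume that $p_c+q_c>0$ for every check $c$. Choose a check $e$ that maximizes this sum, and let $\rho=p_e+q_e$. Let $C$ be the family of checks on which $A^e$ and $B^e$ differ. This family plays the role of a blossom.

**Lemma 3.3** *We have $|C|\ge2$. For each $c\in C$, the configurations $A^c$ and $B^c$ differ in exactly two coordinates of $c$, and*
$$p_c+q_c=\rho,\qquad A^c+B^c=A^e+B^e .$$

**Proof:** For any check $c$, the configurations $A^c$ and $B^c$ differ in a positive even number of coordinates of $c$. Suppose that this number is at least four, and exchange them on $\{c\}$. If there is no partner, we obtain two solutions of total value at least $p_c+q_c>0$, which is impossible. If there is a partner, we obtain two $c$-configurations that both differ from $A^c$ on $c$. Their total value is at most $2q_c<p_c+q_c$, which is also impossible. So the number is two.

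Now let $g\in C\setminus\{e\}$, and exchange $A^e$ and $B^e$ on $\{e,g\}$ at a coordinate of $e$. As before there must be a partner. Suppose that it lies in $e$. Then both results are $e$-configurations. One agrees with $B^e$ on $e$, so its value is at most $q_e$. The other agrees with $B^e$ on $g$, so it is not $A^e$, and its value is less than $p_e$. This is a contradiction.

Hence the partner lies in $g$. The results are two $g$-configurations that differ on $g$, so at most one of them agrees with $A^g$ there. Therefore $\rho\le p_g+q_g$. Equality holds by the choice of $e$, and (N2) gives $A^g+B^g=A^e+B^e$.

Finally, suppose that $C=\{e\}$. By (N1), the two coordinates of $e$ at which $A^e$ and $B^e$ differ lie in different blocks. Swap the restrictions of $A^e$ and $B^e$ to one of these blocks. This gives two solutions, and their total value is $\rho>0$ because $f$ is a direct sum. This contradiction shows that $|C|\ge2$. □

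For $c\in C$ put $z_c=(p_c-q_c)/2>0$, and define
$$\hat f(x)=f(x)+\sum_{c\in C}z_c\,(n_c(x)-1).$$
The key step is that, after this change of objective, the checks of $C$ can be merged at no cost.

**Lemma 3.4** *If a configuration $x$ satisfies all checks outside $C$ and violates an even number of checks in $C$, then $\hat f(x)\le0$.*

**Proof:** All configurations in this proof satisfy the checks outside $C$, and all exchanges are made with respect to $\hat f$. Let $d(x)\in\mathbb Z^C$ have entries $d_c(x)=n_c(x)-1\ge-1$. The number of violated checks has the same parity as $\|d(x)\|$. Define the *excess*
$$\gamma(x)=\begin{cases}\hat f(x)&\text{if }\|d(x)\|\text{ is even},\\ \hat f(x)-\rho/2&\text{if }\|d(x)\|\text{ is odd}.\end{cases}$$
We show that the excess is never positive.

Let $c,g\in C$ be distinct. By Lemma 3.3, each of $A^c,B^c$ agrees with $A^g$ on $g$ outside two fixed coordinates. Both satisfy $g$, so $n_g(A^c)=n_g(B^c)=1$. Writing $\mathbf 1_c$ for a unit vector, we get
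$$d(A^c)=-\mathbf 1_c,\qquad d(B^c)=\mathbf 1_c,\qquad \gamma(A^c)=\gamma(B^c)=0.$$
We record two consequences.

(a) If $\|d(x)\|\le1$, then $\gamma(x)\le0$. If $d(x)=-\mathbf 1_c$ and $\gamma(x)=0$, then $x=A^c$. This follows from Definition 3, (N2) and the bound on solutions.

(b) Let $y\in\{A^c,B^c\}$, and suppose that $d(x')+d(y')=d(x)+d(y)$ and $\hat f(x')+\hat f(y')\ge\hat f(x)+\hat f(y)$. Then $\gamma(x')+\gamma(y')\ge\gamma(x)$. Indeed, $\|d(y)\|$ is odd, so the new pair has no more members of odd norm than the old pair.

Suppose that some configuration has positive excess. Among these choose $x$ with $\|d(x)\|$ smallest; subject to this, with $\gamma(x)$ largest; and subject to this, with $\sum_c d_c(x)$ smallest. Write $d=d(x)$. By (a), $\|d\|\ge2$.

*Case 1: $d_c>0$ for some $c\in C$.* The function $a\mapsto\max\{\hat f(y):d(y)=a\}$ is jump concave by Theorem 2.2 and Corollary 2.3. Apply Definition 1 to the points $d$ and $d(A^c)=-\mathbf 1_c$, with step $s=-\mathbf 1_c$. We obtain $x',y'$ as in (b), with
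$$d(x')=d-\mathbf 1_c+t,\qquad d(y')=-t.$$
By (a) and (b), $\gamma(x')\ge\gamma(x)$. Now $t$ is zero or a step from $d-\mathbf 1_c$ toward $-\mathbf 1_c$. Hence $\|d(x')\|<\|d\|$, unless $d_c=1$ and $t=-\mathbf 1_c$. In that event the norm is unchanged and the sum of the entries is smaller. Either outcome contradicts the choice of $x$.

*Case 2: $d=-\mathbf 1_S$ for some $S\subseteq C$ with $|S|\ge2$.* Choose distinct $c,g\in S$, and let $y=B^c$. Then $x$ and $y$ differ in two coordinates of $c$, and in one coordinate of every other check of $S$. Both have $n_h=1$ for $h\in C\setminus S$. Exchange them on $S$ at the coordinate in $g$, preserving the conditions $n_h=1$.

The resulting $x'$ agrees with $B^c$ on $g$. Each flip raises an entry of $d$ from $-1$ to $0$, so $\|d(x')\|<\|d\|$ and hence $\gamma(x')\le0$. By (b), $\gamma(y')\ge\gamma(x)>0$.

If the partner lies in $c$, then $d(y')=-\mathbf 1_g$, contradicting (a). Otherwise,
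$$d(y')=\mathbf 1_c-\mathbf 1_R,\qquad d(x')=-\mathbf 1_{S\setminus R},$$
where $R\subseteq S\setminus\{c\}$ consists of $g$ and the check of the partner, if there is one. The minimality of $\|d\|$ forces $R=S\setminus\{c\}$. The maximality of $\gamma(x)$ then gives $\gamma(y')=\gamma(x)$, so $\gamma(x')=0$ by (b). Since $d(x')=-\mathbf 1_c$, (a) gives $x'=A^c$. But $x'$ agrees with $B^c$ on $g$, whereas $A^c$ and $B^c$ differ on $g$ by Lemma 3.3. This contradiction completes the proof. □

**Proof of Proposition 3.1:** We use induction on the number of checks. With no checks, the best solution has value $\sum_v\max f_v$, and the empty certificate works. Otherwise, make the normalizations above.

Suppose that $p_c+q_c\le0$ for some $c$. Delete the check $c$ and change $f$ as in Lemma 3.2. All solutions of the new network have value at most $0$, so it has a certificate. If $z>0$, append the inequality $\Lambda(c,T_c)\ge1$. By (1), the result is a certificate for the original network.

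Otherwise, replace $f$ by $\hat f$, and replace the checks of $C$ by their union. The new network has fewer checks by Lemma 3.3, and its solutions have value at most $0$ by Lemma 3.4. Take a certificate for it, and append $\Lambda(c,T_c)\ge1$ for each $c\in C$. Again (1) gives the required bound. Each appended set is a single old check, so laminarity is preserved. □

**Proof of Theorem 1.2:** Integer solutions give profiles that satisfy the parity inequalities. For the converse, apply Proposition 3.1 with $\tau$ equal to the integer optimum. If there is no integer solution, let $\tau\to-\infty$. Some certificate recurs, and no profile satisfies it. □

## 4 The integrality gap

### 4.1 The upper bound

A $k$-local solution satisfies every parity inequality with $|F|\le k$, since that inequality holds for each assignment to $F$. We enforce the remaining ones by allowing each variable to break with probability at most $1/k$.

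**Proof of Theorem 1.3:** Form the network of the instance. To the check of each $e\in E_2$ add a third coordinate $s_e$, forming a block of its own with function $-\theta_es_e$. A solution is now a choice of the sets $X_v$, and its value is the left-hand side of the claimed inequality.

Let $x_e$ be the marginal of $e$ in the $k$-local solution. Extend its profile by setting $s_e=1$ with probability
$$\sigma_e=\min\{1/k,\ 2x_e,\ 2(1-x_e)\}.$$
The extended profile has value at least $\Phi-\frac1k\sum_e\theta_e$. By Proposition 3.1, it suffices to show that it satisfies all parity inequalities. A parity inequality is trivial if its odd set contains a block not meeting $F$. The others have the form
$$\Lambda(F,T)+\sum_{e\in F\setminus U}\sigma_e+\sum_{e\in U}(1-\sigma_e)\ge1,\tag{2}$$
where $U\subseteq F\subseteq E_2$, $T\subseteq V$, $|T|+|U|$ is odd, and $\Lambda$ refers to the original instance.

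Suppose that some $e\in F\setminus U$ has $\sigma_e<1/k$, and let $u,v$ be its constraints. Put $T'=T$ if $x_e\le1/2$, and $T'=T\triangle\{u,v\}$ otherwise. Passing from $(F,T)$ to $(F\setminus\{e\},T')$ changes only the terms of $u$ and $v$, each by at most $\min(x_e,1-x_e)$. Thus
$$\Lambda(F\setminus\{e\},T')\le\Lambda(F,T)+\sigma_e,$$
and (2) follows from the corresponding inequality for $F\setminus\{e\}$. So we may assume that $\sigma_e=1/k$ for all $e\in F\setminus U$.

If $U=\emptyset$, then either $|F|\le k$ and $\Lambda(F,T)\ge1$, or $\sum_{e\in F}\sigma_e>1$. If $|U|\ge2$, the last sum in (2) is at least $2(1-1/k)\ge1$. If $U=\{e\}$ and $F\ne U$, the two sums total at least $1/k+1-\sigma_e\ge1$. Finally, if $F=U=\{e\}$, then $|T|$ is even, and $\Lambda(F,T)\ge2\min(x_e,1-x_e)\ge\sigma_e$. □

**Corollary 4.1** *If every member of $\Gamma$ is a matroid and $k\ge\max(D,2)$, then $\alpha_k(\Gamma)\le1+D/k$.*

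**Proof:** A variable that is a loop of some constraint vanishes on $P_0$, so we may give it weight zero. Each variable shares a constraint with at most $2D-2$ others. The variables that are not loops can therefore be split into $2D-1$ feasible sets, whence $w(E)\le(2D-1)\,\mathrm{OPT}$.

Divide each weight $w_e$ equally among the occurrences of $e$, and let $f_v$ be the resulting linear function on the independent sets at $v$. Apply Lemma 2.1 and Theorem 1.3 with $\theta_e=w_e/2$. Discarding the broken variables from the sets $X_v$ leaves a feasible solution whose weight is exactly the left-hand side in that theorem. So every point of $P_k$ has value at most $\mathrm{OPT}+w(E)/2k\le(1+D/k)\,\mathrm{OPT}$. □

### 4.2 The lower bounds

We reduce from the standard hard systems of Grigoriev [9] and Schoenebeck [21]. The form we need is derived in the Appendix.

**Lemma 4.2** *There is a constant $B$ such that the following hold for every $K\ge3$.*

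(a) *There is a cubic graph with $O(K)$ vertices on which the system $\sum_{e\ni v}y_e\equiv b_v \pmod 2$ has a $K$-local solution for every choice of the $b_v$.*

(b) *There is a system of equations modulo 2, with three variables per equation and at most $B$ occurrences per variable, that has a $K$-local solution although every assignment violates at least $1/6$ of the equations.*

In both reductions, each new variable is a function of the three variables of one equation. A $K$-local solution therefore induces a $\lfloor K/3\rfloor$-local solution of the new instance. We take $K=3(k+D)$.

A *minor* of an independence system is a system $\{X\subseteq R:X\cup I\text{ is independent}\}$, where $I$ is independent and disjoint from $R$. The next lemma lets us use minors freely.

**Lemma 4.3** *Consider a read-twice packing instance with unit weights and $m$ constraints, all minors of members of $\Gamma$. If it has a $(k+D)$-local solution whose value exceeds the integer optimum by at least $\beta>0$, then $\alpha_k(\Gamma)\ge1+\beta/(2D^2m)$.*

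**Proof:** Replace each minor by the member of $\Gamma$ from which it comes, using private variables for the elements outside $R$. Give weight $D$ to those in $I$ and weight $0$ to the others. The total new weight $W$ is at most $D^2m$.

If a solution omits part of some $I$, replacing its restriction to that scope by $I$ keeps it feasible and does not lower its weight. Hence the integer optimum rises by exactly $W$, and is at most $Dm+W\le2D^2m$. The local solution also gains $W$ when we set the private variables to $1$ on each $I$ and to $0$ elsewhere. Now apply Lemma 2.1. □

**Proof of Theorem 1.1:** *Part (i).* Each constraint only forbids some single variables and some disjoint pairs. So $P_0$ is the edge relaxation of a stable set problem on a disjoint union of paths and cycles. One round yields the odd cycle inequalities [17], which suffice for these graphs.

*Part (ii).* The upper bound is Corollary 4.1. For the lower bound, some member of $\Gamma$ has either three mutually parallel elements or a circuit of size at least three. It therefore has the uniform matroid $U_{1,3}$ or $U_{2,3}$ as a minor, and in both cases also $U_{1,2}$.

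Take the graph of Lemma 4.2(a), with $n=O(k+D)$ vertices. Replace each vertex by a triangle, and subdivide one of the original edges $e_0$ once. The new graph has an odd number $N=3n+1$ of vertices, all of degree three except for one of degree two.

Set $b_v=1$ at every original vertex except one endpoint $u$ of $e_0$, where $b_u=0$. Give each original edge $e$ the value $y_e$, except that the half of $e_0$ next to $u$ gets $1-y_{e_0}$. The equations now say that each triangle has one or three selected outside edges. If it has one, select the opposite triangle edge as well. This defines a local solution in which every vertex has degree exactly one.

With $U_{1,3}$ at the vertices of degree three and $U_{1,2}$ at the remaining vertex, the problem is maximum matching. The local solution has value $N/2$, while the integer optimum is at most $(N-1)/2$. With $U_{2,3}$ in place of $U_{1,3}$, the feasible sets are the complements of edge covers. The complemented local solution has value $|E|-N/2$, while the integer optimum is at most $|E|-(N+1)/2$. In both cases Lemma 4.3 applies with $\beta=1/2$ and $m=N$, giving $\alpha_k(\Gamma)\ge1+\Omega(1/k)$.

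*Part (iii).* In a member that is not a matroid, choose independent sets $I,J$ with $|I|<|J|$ such that $I$ cannot be augmented from $J$, and with $|I\setminus J|$ as small as possible. Pick $a\in I\setminus J$. By minimality, $I\setminus\{a\}$ can be augmented twice from $J$, say by $b$ and $c$. Contracting $I\setminus\{a\}$ gives a minor $M$ on $\{a,b,c\}$ whose maximal sets are $\{a\}$ and $\{b,c\}$.

Take the system of Lemma 4.2(b), and let $\ell$ be its number of equations. Form a graph with a node for each of the four satisfying assignments of each equation, joining inconsistent nodes. Its degrees are $O(B)$, and its stable sets have size at most $5\ell/6$. The indicators of these assignments give a local solution of value $\ell$ to the stable set problem.

Replace each node $u$ of degree $t$ by a path $u_1,u_1',u_2,\ldots,u'_{t-1},u_t$, attaching one original edge to each $u_i$. A stable set uses at most $t-1$ nodes of this path unless it uses every $u_i$. So the integer optimum rises by at most $t-1$ for each $u$. Setting $u_i=u$ and $u_i'=1-u$ raises the value of the local solution by exactly $t-1$.

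The new stable set problem is read-twice. Use one copy of $M$, or a restriction of it, for each $u_i$ together with its path neighbors, and use a restriction of $M$ for each original edge. Lemma 4.3 applies with $\beta=\ell/6$ and $m=O(B\ell)$, and the resulting bound is independent of $k$. □

## References

[1] Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.

[2] Weighted triangle-free 2-matchings. arXiv:2612.28292, 2026.

[3] Y. Cong and Y. Zhao. Integrality-gap bounds for weighted matchoids and matroid intersection. arXiv:2609.21477, 2026.

[4] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* **69B** (1965).

[5] J. Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and their Applications*, 1970.

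[6] J. Edmonds and E.L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming* **5** (1973).

[7] T. Feder. Fanout limitations on constraint systems. *Theoretical Computer Science* **255** (2001).

[8] J. Feldman, M.J. Wainwright and D.R. Karger. Using linear programming to decode binary linear codes. *IEEE Transactions on Information Theory* **51** (2005).

[9] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* **259** (2001).

[10] S. Iwata and Y. Kobayashi. A weighted linear matroid parity algorithm. *Proceedings of STOC*, 2017. arXiv:1905.13371.

[11] R.G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics* **11** (1975).

[12] T.A. Jenkyns. *Matchoids: a generalization of matchings and matroids*. PhD thesis, University of Waterloo, 1974.

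[13] A. Kazda, V. Kolmogorov and M. Rolínek. Even delta-matroids and the complexity of planar Boolean CSPs. *Proceedings of SODA*, 2017.

[14] Y. Kobayashi, K. Murota and K. Tanaka. Operations on M-convex functions on jump systems. *SIAM Journal on Discrete Mathematics* **21** (2007).

[15] J. Lee, M. Sviridenko and J. Vondrák. Matroid matching: the power of local search. *Proceedings of STOC*, 2010.

[16] L. Lovász. Matroid matching and some applications. *Journal of Combinatorial Theory B* **28** (1980).

[17] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization* **1** (1991).

[18] C. Mathieu and A. Sinclair. Sherali-Adams relaxations of the matching polytope. *Proceedings of STOC*, 2009.

[19] K. Murota. A note on M-convex functions on jump systems. *Discrete Applied Mathematics* **289** (2021). arXiv:1907.06209.

[20] T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM* **64** (2017).

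[21] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *Proceedings of FOCS*, 2008.

[22] A. Sebő. Undirected distances and the postman-structure of graphs. *Journal of Combinatorial Theory B* **49** (1990).

[23] H.D. Sherali and W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* **3** (1990).

[24] J. Thapper and S. Živný. The power of Sherali-Adams relaxations for general-valued CSPs. *SIAM Journal on Computing* **46** (2017).

## Appendix

**Proof of Lemma 2.1:** Take a lifted point. For each set $S$ of at most $k$ variables, the linearized indicators of the assignments to $S$ are non-negative and sum to one. The resulting distributions are consistent. An infeasible assignment to a scope violates some inequality of that constraint's convex hull. Multiplying the slack of this inequality by the indicator of the assignment gives a negative multiple of the indicator. So the assignment has probability zero.

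Conversely, take the moments of a $(k+D)$-local solution as the lifted variables. Each lifted inequality involves one scope and at most $k$ further variables. It holds for every assignment satisfying that constraint, and hence holds in expectation. □

**Proof of Lemma 4.2:** Call an equation *derivable* if it can be obtained from the system by repeatedly adding two equations, with every intermediate equation having at most $K$ variables. Suppose that $0=1$ is not derivable. For $|S|\le K$, the derivable equations supported in $S$ form a consistent linear space. Take the uniform distribution on their solutions. Its marginal on $S'\subseteq S$ is uniform on the solutions of those equations in the space that are supported in $S'$. These distributions therefore form a $K$-local solution.

For (a), take a cubic expander with $n=O(K)$ vertices in which more than $K$ edges leave every vertex set $U$ with $n/3<|U|\le2n/3$. Each derived equation is the sum of the equations of some vertex set, and its support is the set of edges leaving it. The equation $0=1$ can come only from the whole vertex set. In a derivation of it, the first set of size greater than $n/3$ would have size at most $2n/3$, which is impossible.

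For (b), we use the following result of [21]. For a sufficiently large constant $\lambda$, a random system of $\lambda n$ three-variable equations on $n$ variables has two properties with high probability: every assignment violates at least $1/3$ of the equations, and every derivation of $0=1$ contains an equation with $\Omega(n)$ variables. Delete the equations that contain a variable with more than $B$ occurrences. The expected fraction deleted tends to $0$ as $B\to\infty$, uniformly in $n$. For a suitable constant $B$, it is at most $1/6$ with probability at least $1/2$. For large $n$, the remaining system is then as required. □
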